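# Estimation from Relative Measurements in Mobile Networks with Stationary Switching Topology: Sharp Conditions for Mean Square Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Barooah proved that a distributed algorithm for estimating node variables from noisy relative measurements is mean square convergent when the union graph is connected and the network follows an ergodic Markov chain with positive self-transition probabilities. We treat arbitrary stationary ergodic switching of undirected graphs. The normalized weights are bounded away from zero, and the noise is wide sense stationary and independent of the switching. For every such set of weights and every such noise, we determine exactly which tail bounds on the connection time of the network guarantee mean square convergence. If the weights satisfy a local detailed balance condition, connectivity of the union graph is necessary and sufficient. If they do not, and the noise is a constant bias plus nondegenerate white noise, connectivity is not sufficient. The sharp tail condition is then a finite first or second moment of the connection time, depending on the weights and the bias. For stationary finite-state semi-Markov switching we obtain a necessary and sufficient condition for each individual process. We also bound the convergence rate.

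## 1 Introduction

Each node $u$ of a mobile network has a constant $x_u\in\mathbb R$ attached to it. A few reference nodes know their constants. The others must infer theirs from measurements
$$\zeta_{uv}(k)=x_u-x_v+\epsilon_{uv}(k),\tag{1}$$
which are available only when $u$ and $v$ are neighbors at time $k$. Clock synchronization is the standard application, with offsets and logarithms of skews as the unknowns.

In the algorithm studied by Liao and Barooah [1], each node repeatedly averages its estimate with the values suggested by its neighbors. A group of nodes that has lost contact with the references keeps averaging, and its common error may grow. Under finite-state Markovian switching, the duration of such an episode has an exponential tail. Measured inter-contact times, however, can follow power laws over long ranges [2]. This paper asks how long the episodes may be, and how the answer depends on the weights and the noise.

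### 1.1 Related work

The closest result is Theorem 1 of [1]. It assumes an ergodic Markov chain on the graphs with $p_{ii}>0$, and weights that are eventually a fixed function of the graph. It states that mean square convergence is then equivalent to connectivity of the union graph. Weaker assumptions on the switching, and the convergence rate, are left open there.

Later second-moment analyses with constant gains also use a Markov chain. Cen, Srivastava and Leonard [3] compute steady-state covariances for noisy consensus and leader-follower tracking. Tai [4] gives a spectral criterion for finite covariance of Markov-switching affine recursions.

For stationary ergodic switching, noiseless consensus is characterized in [5]. Stationary solutions of random affine recursions are constructed in [6] under logarithmic moment conditions, which do not ensure a finite variance. Shi and Johansson [7] study robustness of deterministic consensus to disturbances entering at the nodes.

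Another line of work suppresses noise with decreasing gains. It includes a second algorithm of Liao and Barooah [8], and the critical growth rate of connectivity intervals found in [9] for balanced graphs. Those results do not apply to the algorithm of [1], whose gains do not decay.

### 1.2 Contribution

We keep the algorithm and the noise model of [1], and let the graphs and weights form any stationary ergodic process with normalized weights bounded away from zero. Let $\tau$ be the time needed for the union of consecutive graphs to become connected. We introduce a function $D(t)$ that depends only on the set of weights and on the noise. It measures the largest drift that a switching pattern of length at most $t$ can produce.

- **A sharp tail condition (Theorem 1).** Connectivity and $\mathrm E D(\tau)<\infty$ imply mean square convergence. No weaker bound on the tail of $\tau$ does.
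- **Zero, one or two moments (Theorem 2).** For a constant bias plus nondegenerate white noise, $D$ is zero, linear or quadratic, and we identify each case. For such noise, the connectivity criterion of [1] extends to all stationary ergodic switching exactly when the weights are *locally reversible*. The unit weights used in the simulations of [1] can violate this condition on four nodes.
- **Semi-Markov switching (Theorem 3).** We give a necessary and sufficient condition for each stationary finite-state process. The theorem of [1] follows without the hypothesis $p_{ii}>0$.

We also give a convergence rate, and an optimal bound on the error for symmetric weights with self-weights at least $1/2$.

The main step, Lemma 2, bounds the error under every switching sequence by the drift $D$. Its proof uses a flooding argument familiar from Lorenz [10] and Chazelle [11], and an induction on the number of nodes in the manner of [11]. Meshulam's theorem that iterated projections onto finitely many affine subspaces stay bounded [12] is an earlier result of the same kind as the case $D\equiv0$.

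Section 2 states the problem and Section 3 the results. Section 4 proves the theorems, and Section 5 works out two examples. The technical proofs are in the appendices.

## 2 The estimation problem

The node set is $\mathcal V=\mathcal V_b\cup\mathcal V_r$. The nodes in $\mathcal V_b=\{1,\dots,n_b\}$ do not know their variables, and $\mathcal V_r=\{n_b+1,\dots,n\}\neq\emptyset$ consists of the references. At time $k$, one measurement (1) is taken on each edge of an undirected graph $\mathcal G(k)$. As in [1], the two endpoints share it, so that
$$\epsilon_{vu}(k)=-\epsilon_{uv}(k).$$
Let $\epsilon(k)$ be the vector of all $\epsilon_{uv}(k)$ with $u<v$ and $u\in\mathcal V_b$, including pairs that are not currently edges.

Whenever we speak of connectivity, the references are merged into one node $0$, so graphs have node set $\bar{\mathcal V}=\mathcal V_b\cup\{0\}$. A graph is thus connected when every node has a path to some reference. With one reference this is the usual notion.

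### 2.1 Relation to skew and offset estimation

If clock $u$ reads $\alpha_ut+\beta_u$ at time $t$, pairwise synchronization yields measurements (1) both for $x_u=\log\alpha_u$ and for $x_u=\beta_u$ [1, Section 2.1]. In the second case the error contains the constant $\beta_v(1-\alpha_u/\alpha_v)$. Biased noise therefore occurs in practice, and we shall see that it can change the convergence condition.

## 3 Algorithm and results

### 3.1 The distributed algorithm

Each reference keeps $\hat x_u=x_u$. Each node $u\in\mathcal V_b$ performs the update
$$\hat x_u(k+1)=J_{uu}(k)\hat x_u(k)+\sum_{v\ne u}J_{uv}(k)\bigl(\hat x_v(k)+\zeta_{uv}(k)\bigr).$$
The weights $J_{uv}(k)$ sum to one over $v$. They are positive if $v=u$ or $v$ is a neighbor of $u$, and zero otherwise. This is the update of [1] with its weights normalized. We call the array $J(k)$ the *mode* at time $k$, and $\{J(k)\}$ the *switching process*.

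The errors $e_u=\hat x_u-x_u$, $u\in\mathcal V_b$, obey
$$e(k+1)=A(k)e(k)+B(k)\epsilon(k),\tag{2}$$
where $A=(J_{uv})_{u,v\in\mathcal V_b}$ and $(B\epsilon)_u=\sum_{v\ne u}J_{uv}\epsilon_{uv}$. Both matrices have $\infty$-norm at most one.

The following assumptions hold throughout.

**Assumption 1.** The modes belong to a set $\mathbb J$, possibly infinite, in which all nonzero weights are at least some $\eta\in(0,1/2]$.

**Assumption 2.** The vector process $\epsilon(k)$ is wide sense stationary and independent of the switching process. The initial error $e(0)$ is square integrable.

Assumption 1 is automatic when the weights are a fixed function of the graph. We write $\gamma=\mathrm E\epsilon(k)$ and $\sigma^2=\max_{u,v}\mathrm E\epsilon_{uv}(k)^2$. The noise is called *white with bias $\gamma$* if the vectors $\epsilon(k)-\gamma$ are uncorrelated in time and have a positive definite covariance matrix $\Sigma$.

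Following [1, Section 1.2], $e(k)$ is *mean square convergent* if $\mu(k)=\mathrm Ee(k)$ and $Q(k)=\mathrm E[e(k)e(k)^T]$ have finite limits $\mu$ and $Q$ that do not depend on $e(0)$.

### 3.2 Convergence analysis with stationary switching

A *word* is a finite sequence $a=(J_1,\dots,J_q)$ of modes from $\mathbb J$, listed in order of time. Its length is $|a|=q$, and a *block* is a run of consecutive letters. For $S\subseteq\bar{\mathcal V}$ we use the following terms.

- The word *isolates* $S$ if none of its graphs has an edge with exactly one end in $S$.
- It *connects* $S$ if the union of its graphs, restricted to $S$, is connected. It is *connected* if it connects $\bar{\mathcal V}$.
- An *island* of the word is a component of that union that does not contain $0$.

The transition matrix of $a$ and its response from zero initial error are
$$\Phi(a)=A_q\cdots A_1,\qquad y(a)=\sum_{b=1}^qA_q\cdots A_{b+1}B_b\,\epsilon(b).$$
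On an island $S$, the matrix $\Phi(a)$ is stochastic and irreducible, with positive diagonal. It has a unique stationary probability vector $p^S>0$ there, which we extend by zero. All nodes outside the islands are transient. Hence the limit
$$\Pi(a)=\lim_{m\to\infty}\Phi(a)^m$$
exists and is approached geometrically. Row $u$ of $\Pi(a)$ is $p^S$ if $u$ lies in the island $S$, and zero if $u$ lies in no island.

For a random vector put $\|y\|=\max_u(\mathrm Ey_u^2)^{1/2}$. The *drift function* is
$$D(t)=\sup_{1\le|a|\le t}\|\Pi(a)y(a)\|^2.\tag{3}$$
It is nondecreasing and at most $\sigma^2t^2$. It does not depend on the law of the switching.

We index a stationary switching process by all integers. Its *union graph* $\hat{\mathcal G}$ consists of the edges that occur with positive probability. Its *connection time* is
$$\tau=\min\{t\ge1:\ (J(-t),\dots,J(-1))\text{ is connected}\}.$$

**Theorem 1.**

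*(a) Let the switching be stationary and ergodic. If $\hat{\mathcal G}$ is connected and $\mathrm ED(\tau)<\infty$, then $e(k)$ is mean square convergent. If $\hat{\mathcal G}$ is not connected, it is not.*

*(b) Suppose that $\mathbb J$ admits a connected word. Let $X$ be any positive integer-valued random variable with $\mathrm ED(X)=\infty$. Then there is a stationary ergodic switching process in $\mathbb J$, with $\hat{\mathcal G}$ connected and $P(\tau>t)=O(P(X>t))$, for which $Q(k)$ is unbounded when $e(0)=0$.*

Thus the tail bound $P(\tau>t)=O(P(X>t))$ guarantees mean square convergence if and only if $\mathrm ED(X)<\infty$. In particular, $\mathrm E\tau^2<\infty$ always suffices.

**Remark 1.** The proof of (a) identifies the limits. With $H_m=A(-1)\cdots A(-m)B(-m-1)$ and $\Gamma(m)=\mathrm E[\epsilon(k+m)\epsilon(k)^T]$, they are
$$\mu=\sum_{m\ge0}\mathrm E[H_m]\gamma,\qquad Q=\lim_{k\to\infty}\sum_{0\le l,m<k}\mathrm E\bigl[H_l\Gamma(m-l)H_m^T\bigr].$$
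Unbiased measurements therefore give asymptotically unbiased estimates.

To evaluate $D$ we need one more notion. Call $\mathbb J$ *locally reversible* if for every nonempty $S\subseteq\mathcal V_b$ there is a positive vector $\pi^S$ on $S$ such that
$$\pi^S_uJ_{uv}=\pi^S_vJ_{vu}\quad\text{for all }u,v\in S\text{ and all }J\in\mathbb J\text{ that isolate }S.\tag{4}$$
Different sets $S$ may use unrelated vectors, and modes with a connected graph are unrestricted. The condition holds, for instance, if every $A$ is symmetric.

**Theorem 2.**

*(a) If $\mathbb J$ is locally reversible, then $D\equiv0$. Under any stationary ergodic switching, $e(k)$ is then mean square convergent if and only if $\hat{\mathcal G}$ is connected.*

*(b) Suppose that $\mathbb J$ is not locally reversible and that the noise is white with bias $\gamma$. If $\Pi(a)\mathrm Ey(a)=0$ for every word $a$, as happens when $\gamma=0$, then $D(t)=\Theta(t)$ as $t\to\infty$. Otherwise $D(t)=\Theta(t^2)$.*

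In the two cases of (b), the sharp tail conditions are $\mathrm E\tau<\infty$ and $\mathrm E\tau^2<\infty$ respectively.

Theorem 1(b) concerns the worst process with a given tail. For semi-Markov switching we can decide each process. Take an irreducible Markov chain on $\{1,\dots,N\}$ whose state $i$ carries a mode $J_i$. A visit to $i$ lasts a number of steps distributed as $T_i\ge1$, with $\mathrm ET_i<\infty$. The durations are independent given the chain. Put $\Pi_i=\lim_mA_i^m$.

**Theorem 3.** *Under the stationary version of this switching process, $e(k)$ is mean square convergent if and only if $\hat{\mathcal G}$ is connected and*
$$\sum_{t\ge1}P(T_i\ge t)\,\Bigl\|\Pi_iB_i\sum_{k=1}^t\epsilon(k)\Bigr\|^2<\infty,\qquad i=1,\dots,N.\tag{5}$$

For white noise with bias $\gamma$, the squared norm in (5) is zero, of order $t$, or of order $t^2$. Condition (5) then reads as follows.

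| Mode $i$ | Requirement |
|---|---|
| $\Pi_iB_i=0$ | none |
| $\Pi_iB_i\ne0$ and $\Pi_iB_i\gamma=0$ | $\mathrm ET_i^2<\infty$ |
| $\Pi_iB_i\gamma\ne0$ | $\mathrm ET_i^3<\infty$ |

**Corollary 1.** *Let the graphs follow an irreducible aperiodic Markov chain with any initial distribution, and let the weights be a fixed function of the graph after some time $k_0$. Then $e(k)$ is mean square convergent if and only if $\hat{\mathcal G}$ is connected.*

The last two results concern the speed of convergence and the size of the error.

**Proposition 1.** *In the convergent case of Theorem 1(a), let $e(0)$ be deterministic and put $\lambda=(1-\eta^{n_b})^{1/n_b}$. For some $C$ independent of $k$, all entries of $\mu(k)-\mu$ and $Q(k)-Q$ are bounded in modulus by*
$$C\sum_{j\ge1}j^3\lambda^j\,\mathrm E\bigl[(1+D(\tau))\,\mathbf 1\{\tau>k/j\}\bigr].\tag{6}$$
*This is $O(k^{d-\kappa})$ if $D(t)=O(t^d)$ and $P(\tau>t)=O(t^{-\kappa})$ with $0\le d<\kappa$. If $\mathbb J$ is locally reversible and $P(\tau>t)=\Theta(t^{-\kappa})$, the worst-case deviation over $\|e(0)\|_\infty\le1$ has exact order $k^{-\kappa}$.*

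**Proposition 2.** *Suppose that every $A(k)$ is symmetric with diagonal entries at least $1/2$, and that $e(0)=0$. Then for every switching process, stationary or not,*
$$\mathrm Ee_u(k)^2\le n_b^2\sigma^2\qquad\text{for all }u,k.$$
*The constant $n_b^2$ is best possible, even for static networks.*

For example, one may take $J_{uv}=1/(2\max(d_u,d_v))$ on each edge, where $d_u$ is the current degree of $u$.

**Remark 2 (Relation to consensus).** Equation (2) is a leader-follower consensus iteration, but its noise is a flow along edges rather than an input at each node. Under detailed balance, what an edge adds to the weighted sum of errors at one end it removes at the other. This is the reason that Theorem 2(a) needs no bound on the length of disconnections.

## 4 Proofs of the theorems

The first two moments of a response from zero initial error depend on the noise only through $\gamma$ and $\Gamma$. In computing them we may therefore assume that $\epsilon(k)$ is defined for all integers, for instance by passing to a Gaussian process with the same moments. Shifting the noise in time does not change $\|y(a)\|$.

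We write $\|\cdot\|_*$ for the norm $\|\cdot\|$ computed conditionally on the switching. If a matrix $M$ is determined by the switching, then $\|My\|_*\le\|M\|_\infty\|y\|_*$. The number $\lambda<1$ is that of Proposition 1, and $C$ denotes constants independent of time. Put
$$W(t)=\sup_{|a|\le t}\|y(a)\|^2\le\sigma^2t^2.$$
Cutting a word into $j$ blocks gives $W(jt)\le j^2W(t)$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $a$ contains $\nu$ disjoint connected blocks, then $\|\Phi(a)\|_\infty\le2\lambda^\nu$.*

**Lemma 2.** *There is a constant $K$, depending only on $n_b$ and $\eta$, such that*
$$D(t)\le W(t)\le K\bigl(\sigma^2+D(t)\bigr)\qquad\text{for all }t\ge1.$$

Both divergence results rest on a third lemma. We write $a_{[t]}$ for the first $t$ letters of $a$, and
$$\mathcal S(a)=\sum_{t=1}^{|a|}\|y(a_{[t]})\|^2.$$

**Lemma 3.** *Suppose that certain pairwise disjoint blocks of the switching process are marked, and that for every time $s$:*

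1. *a marked block starts at $s$ with probability $\rho>0$, independent of $s$;*
2. *given this event, the word in the block is independent of $(J(k))_{k<s}$ and has the law of a fixed random word $\mathbf a$, which takes countably many values and has $\mathrm E|\mathbf a|<\infty$.*

*If $Q(k)$ is bounded for $e(0)=0$, then $\mathrm E\,\mathcal S(\mathbf a)<\infty$.*

**Proof.** Let $M=\sup_k\mathrm E\|e(k)\|_*^2\le\sup_k\operatorname{tr}Q(k)$, and fix $k$. For $1\le t\le\min(|a|,k)$, let $\mathcal A_{a,t}$ be the event that a marked block with word $a$ starts at time $k-t$. These events are disjoint, because time $k-1$ lies in at most one marked block.

On $\mathcal A_{a,t}$, the vector $e(k)-\Phi(a_{[t]})e(k-t)$ is a time shift of $y(a_{[t]})$. Hence
$$\|y(a_{[t]})\|^2\le2\|e(k)\|_*^2+2\|e(k-t)\|_*^2.$$
The quantity $\|e(k-t)\|_*^2$ depends only on modes before time $k-t$. Its integral over $\mathcal A_{a,t}$ is therefore at most $MP(\mathbf a=a)$. Integrating and summing over $a$ and $t$ gives
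$$\rho\sum_aP(\mathbf a=a)\sum_{t\le\min(|a|,k)}\|y(a_{[t]})\|^2\le2M+2M\,\mathrm E|\mathbf a|.$$
Let $k\to\infty$. ∎

**Proof of Theorem 1(a).** If $\hat{\mathcal G}$ is not connected, some nonempty $S\subseteq\mathcal V_b$ is almost surely isolated at all times. The initial errors $0$ and $\mathbf 1$ then give means that differ by one on $S$ forever.

Now let $\hat{\mathcal G}$ be connected. By ergodicity $\tau<\infty$ almost surely, and this is the only use we make of ergodicity.

*Step 1: repeated connections.* Let $\tau_j$ be the least $t$ such that $(J(-t),\dots,J(-1))$ contains $j$ disjoint connected blocks, and put $\tau_0=0$. If $\tau_j>jt$, then one of $j$ consecutive blocks of length $t$ is not connected. By stationarity,
$$P(\lceil\tau_j/j\rceil>t)\le jP(\tau>t).$$
So each $\tau_j$ is finite, and every nondecreasing $h\ge0$ satisfies
$$\mathrm Eh(\tau_j)\le j\,\mathrm Eh(j\tau).\tag{7}$$

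*Step 2: reduction.* By Lemma 1 and stationarity, $A(k-1)\cdots A(0)\to0$ in probability. By dominated convergence, the contribution of $e(0)$ to $e(k)$ tends to zero in $L^2$. The remaining part of $e(k)$ has the same first two moments as
$$z_k=\sum_{m=0}^{k-1}H_m\,\epsilon(-m-1),$$
which is the error at time $0$ when (2) starts from zero at time $-k$. It suffices to show that $z_k$ converges in $L^2$.

*Step 3: convergence.* For $l>k$, the difference $z_l-z_k$ collects the noise at the times $-m$ with $k<m\le l$. Group these times according to the index $j$ for which $\tau_{j-1}<m\le\tau_j$.

Group $j$ is empty unless $\tau_j>k$. Its contribution is the response to a word of length at most $\tau_j$, multiplied by the transition matrix of a word containing $j-1$ disjoint connected blocks. With $\bar W=1+W$, Lemma 1 gives
$$\|z_l-z_k\|_*\le R_k:=2\sum_{j\ge1}\lambda^{j-1}\bar W(\tau_j)^{1/2}\,\mathbf 1\{\tau_j>k\}.\tag{8}$$
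By (7), $\mathrm E\bar W(\tau_j)\le j^3\,\mathrm E\bar W(\tau)$, and $\mathrm E\bar W(\tau)<\infty$ by Lemma 2. Minkowski's inequality shows that $R_0\in L^2$. Thus $R_k\downarrow0$ almost surely and in $L^2$, and $z_k$ converges in $L^2$ to some $z$. The limits are $\mu=\mathrm Ez$ and $Q=\mathrm E[zz^T]$. ∎

**Proof of Theorem 1(b).**

*Step 1: words with a persistently large error.* For each $l\ge1$, choose a word $a_l$ of length $q\le l$ with
$$\|\Pi(a_l)y(a_l)\|^2\ge D(l)/2.$$
Let $c_l$ consist of the first $2l$ letters of $a_la_la_l\cdots$. Write $\Phi_t$ and $r_t$ for the transition matrix and the norm of the response of its first $t$ letters.

For $t\le l$, the first $t+q$ letters of $c_l$ are $a_l$ followed by the first $t$ letters. Therefore
$$r_{t+q}+r_t\ge\|\Phi_t\,y(a_l)\|\ge\|\Pi(a_l)y(a_l)\|.$$
The second inequality holds because, for $mq\ge t$, the power $\Phi(a_l)^m$ is a substochastic matrix times $\Phi_t$. Hence $r_t^2+r_{t+q}^2\ge D(l)/4$. Summing over $t\le l$ gives
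$$\mathcal S(c_l)\ge lD(l)/8.\tag{9}$$

*Step 2: the process.* Put $Y=\lceil X/4\rceil$. By Lemma 2,
$$D(X)\le16W(Y)\le16K(\sigma^2+D(Y)),$$
so $\mathrm ED(Y)=\infty$. Let $T$ have law $P(T=l)\propto P(Y=l)/l$. Then $\mathrm ET<\infty$ and $\mathrm E[TD(T)]=\infty$.

Fix a connected word $g$, of length $\ell$. Concatenate independent copies of the cycle $c_Tg$, and take the stationary version of this regenerative process [13]. It exists because the cycles have finite mean length. It is ergodic, and its union graph is connected.

Mark the cycles. By (9), $\mathrm E\,\mathcal S(c_Tg)=\infty$. Lemma 3 shows that $Q(k)$ is unbounded.

*Step 3: the tail of $\tau$.* Let $T^*$ be the value of $T$ in the cycle containing time $-1$. This cycle is length biased, so
$$P(T^*=l)=\frac{(2l+\ell)P(T=l)}{2\mathrm ET+\ell}\le CP(Y=l).$$
The preceding cycle ends with $g$, so $\tau\le2T^*+2\ell$. For $t\ge4\ell+4$ it follows that
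$$P(\tau>t)\le CP(X/2+2+2\ell>t)\le CP(X>t).\qquad∎$$

**Proof of Theorem 2.** Let a mode $J$ isolate $S\subseteq\mathcal V_b$, and let $p$ be a row vector supported in $S$. Antisymmetry of the noise gives
$$pB\epsilon=\sum_{u<v,\ u,v\in S}(p_uJ_{uv}-p_vJ_{vu})\,\epsilon_{uv}.\tag{10}$$
So $pB=0$ exactly when $p$ satisfies the equations (4) for $J$. In that case, summing those equations gives $pA=p$.

(a) Let $S$ be an island of a word $a$. Every letter of $a$ satisfies $\pi^SA_b=\pi^S$ and $\pi^SB_b=0$. Hence $p^S$ is a multiple of $\pi^S$, and $p^Sy(a)=0$. Thus $D\equiv0$, and Theorem 1(a) gives the second claim.

(b) For a word $a$ of length $q$, put $F_b=\Pi(a)A_q\cdots A_{b+1}B_b$. Then $\|F_b\|_\infty\le1$ and
$$\mathrm E\bigl[(\Pi(a)y(a))_u^2\bigr]=\bigl(\Pi(a)\mathrm Ey(a)\bigr)_u^2+\sum_{b=1}^q(F_b\Sigma F_b^T)_{uu}.\tag{11}$$
The two terms are $O(q^2)$ and $O(q)$, uniformly in $a$. This gives both upper bounds.

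Since $\Pi(a)\Phi(a)=\Pi(a)$, repeating $a$ a total of $m$ times repeats the list $F_1,\dots,F_q$. This multiplies the first term of (11) by $m^2$ and the second by $m$. Taking $m=\lfloor t/q\rfloor$ gives the quadratic lower bound whenever $\Pi(a)\mathrm Ey(a)\ne0$ for some $a$. It also gives the linear lower bound, provided some word has an $F_b\ne0$.

To find such a word, let $S$ be a smallest set for which (4) has no positive solution. Let $\mathbb J_S$ be the set of modes isolating $S$. The graphs of these modes together connect $S$. Otherwise $S$ would split into two smaller sets, each isolated by all of $\mathbb J_S$, and their solutions would combine into a solution for $S$.

The equations (4) are linear in finitely many unknowns, so finitely many of them imply the rest. We can therefore choose a word $a$ with letters in $\mathbb J_S$ that connects $S$ and whose equations imply all those of $\mathbb J_S$. The set $S$ is an island of $a$.

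Suppose every $F_b$ vanishes. Then $p^SB_q=0$, so $p^SA_q=p^S$ by (10). Next $F_{q-1}=0$ gives $p^SB_{q-1}=0$, and so on down to $b=1$. Thus $p^S$ is a positive solution of (4), a contradiction. ∎

**Proof of Theorem 3.** Let $V_i(t)$ be the squared norm of the response to $t$ copies of $J_i$, with $V_i(0)=0$. Since $\sum_m\|A_i^m-\Pi_i\|_\infty<\infty$, the number $V_i(t)^{1/2}$ differs from the norm in (5) by a bounded amount. As $\mathrm ET_i<\infty$, condition (5) is equivalent to
$$C_0:=\max_i\sum_{t\ge1}P(T_i\ge t)V_i(t)<\infty.$$

**(Necessity)** The process is ergodic, so connectivity is necessary by Theorem 1(a). Lemma 3, applied for each $i$ with the visits to $i$ as marked blocks, gives $C_0<\infty$.

**(Sufficiency)** By Step 2 of the proof of Theorem 1(a), it is enough to show that $z_k$ converges in $L^2$.

Number the visits backward by $s=0,1,\dots$, with visit $0$ containing time $-1$. Their states $i_s$ form the time-reversed chain, which is irreducible. Let $L_s$ be the number of steps of visit $s$ before time $0$. Given the states, $L_s$ has the law of $T_{i_s}$ for $s\ge1$, while
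$$P(L_0=t)=P(T_{i_0}\ge t)/\mathrm ET_{i_0}.$$

Let $\nu_s$ be the largest number of disjoint connected blocks in $(J_{i_{s-1}},\dots,J_{i_0})$. There are $m$ and $p_*>0$ such that, from any state, the chain visits every state in its next $m$ steps with probability at least $p_*$. Hence
$$\mathrm E\lambda^{2\nu_s}\le(1-p_*+p_*\lambda^2)^{\lfloor(s-1)/m\rfloor},\qquad s\ge1.\tag{12}$$

Let $L_s^k$ count the steps of visit $s$ before time $-k$. By Lemma 1, the contribution of these steps to the error at time $0$ has norm at most
$$\delta_{s,k}=2\bigl(\mathrm E[\lambda^{2\nu_s}V_{i_s}(L_s^k)]\bigr)^{1/2}.$$

For $s\ge1$ we have $V_{i_s}(L_s^k)\le\sum_{t\le L_s}V_{i_s}(t)$, and this sum has mean at most $C_0$ given the states. Also $L_s^k=0$ for all large $k$. Therefore $\delta_{s,k}\le2(C_0\mathrm E\lambda^{2\nu_s})^{1/2}$, and $\delta_{s,k}\to0$ as $k\to\infty$.

For $s=0$,
$$\delta_{0,k}^2\le4\max_i\sum_{t\ge1}P(T_i\ge t+k)V_i(t),$$
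which is finite and tends to zero.

By (12), $\sum_s\delta_{s,0}<\infty$, so the contributions of all visits sum in $L^2$ to a vector $z$. Dominated convergence gives $\|z-z_k\|\le\sum_s\delta_{s,k}\to0$. ∎

**Proof of Corollary 1.** Necessity follows as in Theorem 1(a). For sufficiency, restart time at $k_0$. The error at that time is square integrable by (2). The law of the restarted chain has a bounded density $\varrho$ with respect to the stationary law, so the contribution of the initial error still tends to zero in $L^2$.

Under the stationary law, the proof of Theorem 3 with $T_i\equiv1$ gives $z_k\to z$ in $L^2$. Let $f_k$ be any first or second moment of $z_k$ conditional on the switching, and let $f$ be the corresponding moment of $z$. Then $f_k\to f$ in $L^1$.

With $\vartheta$ the time shift, the corresponding moment of the response from zero is $\mathrm E[\varrho\cdot f_k\circ\vartheta^k]$. This tends to $\mathrm Ef$, because $\varrho$ is bounded and the chain is mixing. ∎

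**Proof of Proposition 1.** The vector $\tilde z_k=z_k+A(-1)\cdots A(-k)e(0)$ has the same first two moments as $e(k)$. If $\tau_{j-1}\le k<\tau_j$, the matrix product has norm at most $2\lambda^{j-1}\le R_k$. By (8),
$$\|z-\tilde z_k\|_*\le CR_k,\qquad\|z\|_*+\|\tilde z_k\|_*\le CR_0.$$
Since $R_0\ge1$, the deviations of both moments are at most $C\,\mathrm E[R_0R_k]$.

Expand $R_0R_k$ as a double sum, and in each term replace both connection times by the larger one. This gives
$$R_0R_k\le\frac8{1-\lambda}\sum_{j\ge1}\lambda^{j-1}\bar W(\tau_j)\,\mathbf 1\{\tau_j>k\}.$$
Now (7) and Lemma 2 yield (6). The polynomial rate follows from $\mathrm E[\tau^d\mathbf 1\{\tau>s\}]\le Cs^{d-\kappa}$, valid for all $s>0$.

For the last claim, Theorem 2(a) allows $d=0$. The means for $e(0)=\mathbf 1$ and $e(0)=0$ differ by $\mathrm E[A(-1)\cdots A(-k)]\mathbf 1$. On $\{\tau>k\}$ the word has an island, so some row of the product sums to one. The entries of the difference therefore add up to at least $P(\tau>k)$. ∎

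## 5 Examples

### 5.1 A four-node network with unit weights

Let node $4$ be the reference, and let each node weight itself and its neighbors equally. Allow four graphs: the triangle on $\{1,2,3\}$, the edge $\{1,2\}$, the path $1$–$2$–$3$, and the edge $\{3,4\}$.

For the word $a$ formed by the first three, in this order, $\Phi(a)=\Pi(a)=\frac13\mathbf 1\mathbf 1^T$. With $p=\frac13(1,1,1)$ we have
$$pA_3=\tfrac1{18}(5,8,5),\qquad pA_3A_2=\tfrac1{36}(13,13,10).$$
By (10), every entry of $\Pi(a)y(a)$ equals
$$\frac{\epsilon_{13}(1)+\epsilon_{23}(1)}{36}-\frac{\epsilon_{12}(2)}{12}+\frac{\epsilon_{12}(3)-\epsilon_{23}(3)}{18}.$$
The mean of this expression is $(\gamma_{13}-\gamma_{12}-\gamma_{23})/36$.

These weights are therefore not locally reversible. For unbiased white noise the sharp tail condition is $\mathrm E\tau<\infty$. If $\gamma_{12}+\gamma_{23}\ne\gamma_{13}$, it is $\mathrm E\tau^2<\infty$. On the same graphs, the weights given after Proposition 2 need neither condition.

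The example also shows a limitation of Markov approximations. Take a divergent process supplied by Theorem 1(b). For each $m$, its stationary Markov approximation of order $m$ has the same law on blocks of length $m+1$. That approximation is driven by an irreducible finite chain, so it is mean square convergent by Theorem 3. Statistics of blocks of bounded length therefore cannot decide convergence in general.

### 5.2 The random waypoint model

In [1], a Markov description of random waypoint mobility is supported by an empirical entropy test. Theorem 1 makes that approximation unnecessary.

Let the nodes move independently in a bounded convex region, with uniform waypoints, speeds at least $v_{\min}>0$ and a fixed pause $t_p>0$. Assume that the motion is in its stationary regime [14]. Links within a fixed range fail independently with a probability less than one, and the weights are a function of the graph.

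Let $t_0$ be a multiple of the sampling period that bounds the duration of a trip and a pause. Fix a ball inside the region whose diameter is less than the range. Whatever the past, each node draws at most $1+3t_0/t_p$ waypoints in the next $3t_0$ seconds. With probability bounded below, they all fall in the ball. All nodes are then in the ball during the last $t_0$ seconds, and with probability bounded below a complete graph occurs.

Hence $\tau$ has an exponential tail. The proof of Theorem 1(a) needs only stationarity, $\tau<\infty$ and $\mathrm ED(\tau)<\infty$. It gives mean square convergence for every noise satisfying Assumption 2.

## 6 Summary

Under Assumptions 1 and 2, the drift function $D$ determines exactly which tail bounds on the connection time ensure mean square convergence for stationary ergodic switching. Locally reversible weights need only a connected union graph. For nondegenerate white noise with a constant bias, the sharp tail condition for all other weights is one or two finite moments.

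For an individual switching process, our conditions are necessary and sufficient when the weights are locally reversible or the process is finite-state semi-Markov. In general, a particular process may converge although $\mathrm ED(\tau)=\infty$, because its long disconnections may avoid the patterns that drift. We have shown the rate in Proposition 1 to be exact only for locally reversible weights with polynomial tails. The constant in Lemma 2 grows rapidly with $n_b$, and we have not optimized it.

## Appendix A: Proofs of Lemmas 1 and 2

Extend each $A$ to a stochastic matrix $\bar A$ on $\bar{\mathcal V}$ by setting $\bar A_{u0}=\sum_{v\in\mathcal V_r}J_{uv}$ and $\bar A_{00}=1$. Its nonzero entries are at least $\eta$. Let $\bar\Phi(a)$ be the corresponding product, and give every response the extra coordinate $y_0=0$.

For a random vector $y$ put
$$\operatorname{diam}_Sy=\max_{u,v\in S}\|y_u-y_v\|_{L^2}.$$
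A stochastic matrix on $S$ does not increase this quantity.

**Proposition 3.** *If $a$ isolates $S\subseteq\bar{\mathcal V}$ and contains $\nu$ disjoint blocks that connect $S$, then*
$$\operatorname{diam}_S(\bar\Phi(a)y)\le2\lambda^\nu\operatorname{diam}_Sy.$$

**Proof.** Choose $o\in S$, with $o=0$ if $0\in S$. Apply the matrices of the word, restricted to $S$, successively to the indicator vector of $o$. The support $U$ of this vector never shrinks, since the diagonals are positive. Each step is of one of two kinds.

- No edge joins $U$ to $S\setminus U$. Then $U$ is unchanged and the least positive entry does not decrease.
- Some edge does. Its end outside $U$ is not $0$, so that end enters the support. The least positive entry is at least $\eta$ times its previous value.

There are at most $|S|-1\le n_b$ steps of the second kind, so all positive entries stay at least $\eta^{n_b}$. While $U\ne S$, every block that connects $S$ contains such a step.

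Consequently, for a word that isolates $S$ and has $n_b$ disjoint blocks connecting it, column $o$ of the product is at least $\eta^{n_b}$ throughout $S$. Subtracting this common part from the rows shows that the product contracts $\operatorname{diam}_S$ by the factor $\theta=1-\eta^{n_b}\ge1/2$. For $\nu$ blocks the factor is at most $\theta^{\lfloor\nu/n_b\rfloor}\le2\lambda^\nu$. ∎

**Proof of Lemma 1.** Apply Proposition 3 with $S=\bar{\mathcal V}$ to the indicator vector of $\mathcal V_b$. ∎

**Proof of Lemma 2.** The first inequality follows from $\|\Pi(a)\|_\infty\le1$.

For the second, fix $t$. Let $M_s$ be the supremum of $\|y_u(a)\|_{L^2}$ over all words $a$ of length at most $t$, all sets $S\subseteq\bar{\mathcal V}$ with $|S|\le s$ that $a$ isolates, and all $u\in S$. Then $M_{n_b+1}=W(t)^{1/2}$. Also $M_1=0$, since $y_0=0$ and a node without neighbors receives no noise.

Let $a$ isolate a set $S$ of size $s\ge2$, with $|a|\le t$. If $a$ does not connect $S$, then $S$ splits into smaller sets isolated by $a$. The response is then at most $M_{s-1}$ on $S$.

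Otherwise, cut $a$ from the left as
$$a=a_1a_2\cdots a_m\,a',$$
where each $a_i$ is the shortest block that connects $S$, and the possibly empty remainder $a'$ does not connect $S$. By the preceding case, the response of $a'$ is at most $M_{s-1}$ on $S$. The same holds for $a_i$ without its last letter. So the response of $a_i$ is at most $M_{s-1}+\sigma$ on $S$.

By linearity, with the noise in each term shifted to the proper times,
$$y(a)=y(a')+\sum_{i=1}^m\bar\Phi(a_{i+1}\cdots a_ma')\,y(a_i).$$
Proposition 3 gives
$$\operatorname{diam}_Sy(a)\le2M_{s-1}+\sum_{i=1}^m4\lambda^{m-i}(M_{s-1}+\sigma)\le\frac6{1-\lambda}(M_{s-1}+\sigma).$$

Moreover, some convex combination of the entries $y_u(a)$, $u\in S$, has $L^2$ norm at most $D(t)^{1/2}$. If $0\in S$, take $y_0=0$. If $0\notin S$, then $S$ is an island of $a$, and we take $p^Sy(a)$, which is an entry of $\Pi(a)y(a)$.

Every entry on $S$ lies within $\operatorname{diam}_Sy(a)$ of this combination. Therefore
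$$M_s\le D(t)^{1/2}+\frac6{1-\lambda}(M_{s-1}+\sigma).$$
Iterating for $s=2,\dots,n_b+1$ bounds $W(t)^{1/2}$ by a multiple of $\sigma+D(t)^{1/2}$. The multiple depends only on $n_b$ and $\eta$. ∎

## Appendix B: Proof of Proposition 2

We bound a version of the local divergence of [15] for networks with reference nodes. Its $\ell^2$ analogue for sequences of matchings is bounded in [16]. The use of sums of sorted entries follows [17, 18].

For $f\ge0$ on $\mathcal V_b$, with sorted entries $f_{(1)}\ge\dots\ge f_{(n_b)}$, put
$$\Psi(f)=\sum_{j=1}^{n_b}(n_b+1-j)f_{(j)}.$$
This function is sublinear, being a maximum of linear functions over all orderings. We claim that
$$\Psi(Af)+\|f^TB\|_1\le\Psi(f),\tag{13}$$
where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

The left side is sublinear in $f$, and $\Psi(f)=\int_0^\infty\Psi(\mathbf 1_{\{f>s\}})\,ds$. It is therefore enough to treat $f=\mathbf 1_U$. Let $m=|U|$. Let $\phi$ be the total weight $\sum J_{uv}$ from $U$ to $\mathcal V_b\setminus U$, and $\psi$ the total weight from $U$ to $\mathcal V_r$. Symmetry gives
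$$\|f^TB\|_1=\phi+\psi,\qquad\sum_{u\in U}\bigl(1-(Af)_u\bigr)=\phi+\psi,\qquad\sum_{u\in\mathcal V_b\setminus U}(Af)_u=\phi.$$
The entries of $Af$ are at least $1/2$ on $U$ and at most $1/2$ elsewhere, so they can be sorted with $U$ first. Hence
$$\Psi(f)-\Psi(Af)\ge(n_b+1-m)(\phi+\psi)-(n_b-m)\phi\ge\phi+\psi,$$
which proves (13).

Now condition on the switching, and let $f_j^T$ be row $u$ of $A(k-1)\cdots A(k-j)$. By symmetry, $f_{j+1}=A(k-j-1)f_j$. Summing (13) gives
$$\sum_{j=0}^{k-1}\|f_j^TB(k-j-1)\|_1\le\Psi(f_0)=n_b.$$
Since $e_u(k)=\sum_jf_j^TB(k-j-1)\epsilon(k-j-1)$, Minkowski's inequality bounds its conditional $L^2$ norm by $n_b\sigma$. Squaring and averaging over the switching proves the bound.

For optimality, take the static path $0$–$1$–$\cdots$–$n_b$ with edge weights $1/4$ and $\epsilon_{u,u-1}\equiv\sigma$. Then $e_u(k)\to u\sigma$, so the bound is approached at $u=n_b$. ∎
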